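\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\boldx{\boldsymbol{x}}
\def\boldy{\boldsymbol{y}}
\def\lmax{\ell^{\max}}
\def\lmin{\ell^{\min}}
\def\eps{\varepsilon}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}

\title{Indivisible tasks, identical workers: how far apart the three workload criteria can be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deschamps and Meunier proved that, for divisible tasks that cannot be perfectly balanced, minimizing the difference between the maximal and the minimal load optimizes both of these loads. We determine how much of this survives for indivisible tasks and $m$ identical workers. The worst-case ratio of an assignment minimizing the difference is $4/3-\Theta(m^{-1/2})$ for the maximal load and $2/3+\Theta(m^{-1/2})$ for the minimal load. We also find, for every $m$, the exact worst-case trade-off between these two loads. Finally, nothing is lost if the smallest possible difference exceeds half of the largest task size or a third of the optimal maximal load, and neither constant can be lowered when $m\geq 3$.
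\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $U$ be a finite non-empty set of tasks with positive sizes $p_u$, to be shared among $m\geq 2$ identical workers. For $S\subseteq U$, write $p(S)\coloneqq\sum_{u\in S}p_u$. An \emph{assignment} $\boldx$ gives each task to exactly one worker. The tasks of a worker form its \emph{bundle}, and their total size is its \emph{load}. Let $\lmax(\boldx)$ and $\lmin(\boldx)$ be the largest and the smallest load, and set
\[
L^+\coloneqq\min_{\boldx}\lmax(\boldx),\qquad L^-\coloneqq\max_{\boldx}\lmin(\boldx),\qquad \Delta\coloneqq\min_{\boldx}\big(\lmax(\boldx)-\lmin(\boldx)\big).
\]
An assignment attaining $\Delta$ is \emph{gap-optimal}. We always have $\Delta\geq L^+-L^-\geq 0$, and $\Delta=L^+-L^-$ holds precisely when the gap-optimal assignments attain both $L^+$ and $L^-$.

Deschamps and Meunier~\cite{DM} proved the analogous equality for divisible tasks, with worker-dependent sizes and an arbitrary bipartite graph of allowed task--worker pairs, provided that no solution gives all workers the same load. They observed that it fails for integer solutions, and asked for an integer version. The model above is their integer model for a complete bipartite graph, unit demands, and sizes that do not depend on the worker. Our first result measures the failure in this model.

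\begin{theorem}\label{thm:gap}
In every instance with $m$ workers, every gap-optimal $\boldx$ satisfies
\[
\lmax(\boldx)\leq\Big(\frac43-\frac1{1000\sqrt m}\Big)L^+\qquad\text{and}\qquad\lmin(\boldx)\geq\Big(\frac23+\frac1{1500\sqrt m}\Big)L^-.
\]
For every $m\geq 9$, there is an instance with $m$ workers in which all gap-optimal $\boldx$ satisfy $\lmax(\boldx)\geq\big(\frac43-\frac1{\sqrt m}\big)L^+$, and one in which they all satisfy $\lmin(\boldx)\leq\big(\frac23+\frac1{\sqrt m}\big)L^-$.
\end{theorem}

In these instances, $L^-/L^+$ tends to $1$ while $\Delta/L^+$ tends to $1/3$. In words: {\em it can happen that one assignment keeps everybody almost below the average load, that another keeps everybody almost above it, and that every assignment nevertheless leaves two workers almost a third of the average apart.}

When all sizes are equal, the three criteria can be optimized at once; the work of Frank and Murota~\cite{FM} extends this to all M-convex sets. For arbitrary sizes, Korf~\cite{Korf} showed that no two of the criteria are equivalent when $m\geq3$, and further separating examples appear in~\cite{Kan}. On the positive side, greedy assignment has additive error at most $p_{\max}\coloneqq\max_up_u$ for all three criteria, and Buchem et al.~\cite{BRVW} gave additive approximation schemes for each of them. The longest-processing-time rule (LPT) gives an assignment with $\lmax\leq(\frac43-\frac1{3m})L^+$ (Graham~\cite{Graham}) and $\lmin\geq\frac{3m-1}{4m-2}L^-$ (Csirik, Kellerer, and Woeginger~\cite{CKW}). We know of no earlier tight bound on the conflict between the criteria themselves. Our second result describes all the pairs of ratios that can be guaranteed together.

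\begin{theorem}\label{thm:tradeoff}
Let $m\geq2$, $\alpha\geq1$, and $0\leq\beta\leq1$. Every instance with $m$ workers has an assignment $\boldx$ with $\lmax(\boldx)\leq\alpha L^+$ and $\lmin(\boldx)\geq\beta L^-$ if and only if
\[
\alpha\geq\frac13+\frac{3m-4}{3m-3}\,\beta.
\]
\end{theorem}

The pairs valid for all $m$ are thus those with $\alpha-\beta\geq1/3$. As far as existence is concerned, the pair $(4/3,3/4)$ given by LPT can be improved to $(13/12,3/4)$ or to $(4/3,1)$. The case $\beta=1$ says that maximizing $\lmin$ first and minimizing $\lmax$ second has worst-case ratio exactly $\frac43-\frac1{3(m-1)}$. This has the same limit as the ratio in Theorem~\ref{thm:gap}, but a different rate of convergence.

The positive parts of both theorems rest on our third result, which provides the requested integer version for identical workers.

\begin{theorem}\label{thm:link}
Let $\gamma\coloneqq\min(p_{\max}/2,\,L^+/3)$. If $t\leq L^-$, $T\geq L^+$, and $T-t\geq\gamma$, then some assignment has all its loads in $[t,T]$. In particular, if $\lmax(\boldx)-\lmin(\boldx)>\gamma$ for all assignments $\boldx$, then every gap-optimal assignment minimizes $\lmax(\cdot)$ and maximizes $\lmin(\cdot)$.
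\end{theorem}

The second assertion follows from the first with $t=L^-$ and $T=\max(L^+,L^-+\gamma)$, which gives
\begin{equation}\label{eq:Delta}
\Delta\leq\max(L^+-L^-,\gamma).
\end{equation}
For every $m\geq3$, both assertions become false if $1/2$ or $1/3$ is replaced by a smaller constant.

A statement saying that separately achievable lower and upper bounds are jointly achievable is known as a linking property~\cite{Frank}, the prototype being the theorem of Mendelsohn and Dulmage~\cite{MD}. As is usual for such statements, our proof ends by moving tasks to the place they have in a second solution. It does so by swaps within a class of similar sizes, a device used in~\cite{BRVW}. The main work is to make the two solutions agree beforehand on the number of large tasks of each worker. (Assignments with evenly spread large tasks also occur, for another purpose, in~\cite{BMSS}.)

All the constructions are in Section~\ref{sec:ex}. Theorems~\ref{thm:link} and~\ref{thm:tradeoff} are proved in Section~\ref{sec:link}, and Theorem~\ref{thm:gap} in Section~\ref{sec:gap}. Section~\ref{sec:concl} discusses what remains open.

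\section{Counter-examples to stronger statements}\label{sec:ex}

\subsection{Instances with a prescribed trade-off}

For an integer $q\geq2$, let $J_q$ consist of three tasks of size $q$ and two tasks of each of the sizes $q+1,\ldots,2q-1$. This is Graham's worst-case instance for LPT~\cite{Graham}. We use two of its properties.
\begin{itemize}
\item It splits into $q$ bundles of load $3q$, namely $\{q,q,q\}$ and $\{q+i,2q-i\}$ for $1\leq i\leq q-1$.
\item Once a task of size $q$ is removed, it splits into $q$ bundles of load $3q-1$, namely $\{q+i,2q-1-i\}$ for $0\leq i\leq q-1$.
\end{itemize}
Take integers $N\geq1$ and $m\geq N(q+1)$, and real numbers
\[
2q=h_0<h_1<\cdots<h_N<h_{N+1}=3q-1.
\]
Consider the instance with $m$ workers made of $N$ copies of $J_q$ and of $m-Nq$ \emph{extra} tasks. The first $N$ extra tasks have sizes $h_1,\ldots,h_N$, and the others have size $3q-1$.

\begin{lemma}\label{lem:stairs}
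For each $j\in\{0,\ldots,N\}$, some assignment has $\lmax=h_j+q$ and $\lmin=h_{j+1}$. Conversely, every assignment has $\lmax\geq h_j+q$ and $\lmin\leq h_{j+1}$ for some $j\in\{0,\ldots,N\}$. In particular, $L^+=3q$ and $L^-=3q-1$.
\end{lemma}

\begin{proof}
Give each extra task its own worker. For $1\leq i\leq j$, add a task of size $q$ from the $i$th copy of $J_q$ to the task of size $h_i$, and split the rest of this copy into $q$ bundles of load $3q-1$. Split each other copy into $q$ bundles of load $3q$. This proves the first assertion.

Consider now any assignment. If some extra task is not alone in its bundle, then $\lmax>3q$. Otherwise, $Nq$ workers share a total size of $3q^2N$. In both cases $\lmax\geq3q=h_0+q$. Let $j\leq N$ be the largest index with $\lmax\geq h_j+q$. If $j<N$, then $\lmax<h_{j+1}+q$, so the task of size $h_{j+1}$ is alone and $\lmin\leq h_{j+1}$. Suppose that $j=N$. The average load is less than $3q$, so some bundle has load less than $3q$. Either this bundle is a single extra task, or it contains no extra task and has an integer load. Hence $\lmin\leq3q-1=h_{N+1}$.
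\end{proof}

\subsection{Gap-optimal assignments can lose almost a third}\label{subsec:gap}

By Lemma~\ref{lem:stairs}, if a unique index $j$ maximizes $h_{j+1}-h_j$, then all gap-optimal assignments have $\lmax=h_j+q$ and $\lmin=h_{j+1}$.

Given $m\geq9$, set $q\coloneqq\lfloor\sqrt m\rfloor+1$ and $N\coloneqq q-3$. Then $N\geq1$ and $N(q+1)=(q-1)^2-4\leq m$. Let $h_1,\ldots,h_N$ be the integers $2q+1,\ldots,3q-2$ with one of them omitted, so that $\Delta=q-2$. If $3q-2$ is omitted, then every gap-optimal $\boldx$ satisfies
\[
\frac{\lmax(\boldx)}{L^+}=\frac{4q-3}{3q}=\frac43-\frac1q.
\]
If $2q+1$ is omitted, then every gap-optimal $\boldx$ satisfies
\[
\frac{\lmin(\boldx)}{L^-}=\frac{2q+2}{3q-1}=\frac23+\frac8{9q-3}\leq\frac23+\frac1q.
\]
Since $q>\sqrt m$, these are the instances announced in Theorem~\ref{thm:gap}.

\subsection{The inequality of Theorem~\ref{thm:tradeoff} is necessary}\label{subsec:tradeoff}

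Suppose that it fails, and set $q\coloneqq m-1$. We then have $2q\leq3q\alpha-q<\beta(3q-1)\leq3q-1$, which forces $q\geq2$. Apply Lemma~\ref{lem:stairs} with $N=1$ and with $h_1$ strictly between $3q\alpha-q$ and $\beta(3q-1)$. Every assignment has $\lmin\leq h_1<\beta L^-$ or $\lmax\geq h_1+q>\alpha L^+$.

\subsection{The constants of Theorem~\ref{thm:link} cannot be lowered}

Let $m\geq3$ and $k\geq5$. Take five small tasks, of sizes $k-1,k-1,k-1,k+1,k+1$, and $m-2$ large tasks, one of size $2k-1$ and the others of size $2k$. The total size is $2km+k-2$.

If every large task is alone, then some worker has at least three small tasks, so $\lmax\geq3k-3$ and $\lmin\leq2k-1$. Grouping the small tasks by size attains both bounds. If some large task is not alone, then $\lmax\geq3k-2$, and the total size forces $\lmin\leq2k$. Using the bundle $\{2k-1,k-1\}$ and two bundles $\{k-1,k+1\}$ attains both bounds.

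Thus $L^+=3k-3$, $L^-=2k$, and $\Delta=k-2$, and no assignment has all its loads in $[L^-,L^+]$. As $k$ grows, $L^+-L^-$, $\Delta$, $p_{\max}/2$, and $L^+/3$ are all asymptotic to $k$.

\section{Proofs of Theorems~\ref{thm:link} and~\ref{thm:tradeoff}}\label{sec:link}

Throughout this section, $t$, $T$, and $g>0$ are real numbers with $T\geq t+g$. An assignment is a \emph{covering} if all its loads are at least $t$, and a \emph{packing} if they are all at most $T$. It \emph{fits} if it is both. A task $u$ is \emph{light} if $p_u\leq g$, \emph{medium} if $g<p_u\leq2g$, and \emph{heavy} if $p_u>2g$. Two medium tasks differ in size by less than $g$. We denote by $\mu(S)$ the number of medium tasks in a set $S$.

We start with two lemmas on exchanges between two bundles. A third lemma uses them to settle the bound $p_{\max}/2$, and a fourth one deals with heavy tasks.

\begin{lemma}\label{lem:split}
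Let $A$ and $B$ be bundles without heavy tasks such that $\mu(A)\geq\mu(B)+2$. Then $A\cup B$ can be split into $A'$ and $B'$ with $\mu(B')=\mu(B)+1$ and $|p(A')-p(B')|\leq\max(g,|p(A)-p(B)|)$.
\end{lemma}

\begin{proof}
Let $I$ be the closed interval with center $(p(A)+p(B))/2$ and length $\max(g,|p(A)-p(B)|)$. It contains $p(A)$ and $p(B)$. We look for $B'\subseteq A\cup B$ with $\mu(B')=\mu(B)+1$ and $p(B')\in I$.

Let $B_0$ be $B$ together with a medium task of $A$, and let $B_1$ consist of $\mu(B)+1$ medium tasks of $A$. Then $p(B_0)\geq\min I$ and $p(B_1)\leq\max I$. We can go from $B_0$ to $B_1$ by steps that delete a light task or replace a medium task by another one. Each step changes the total size by at most $g$. Hence the first set in this sequence with total size at most $\max I$ has total size in $I$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $A$ and $B$ be bundles without heavy tasks such that $\mu(A)=\mu(B)$. Let $0<e\leq g/2$, and suppose that $p(A)-p(B)\geq e$. Then a load between $e$ and $g$ can be transferred from $A$ to $B$ without changing $\mu(A)$ and $\mu(B)$.
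\end{lemma}

\begin{proof}
Match the medium tasks of $A$ with those of $B$. Consider the following moves: giving a light task of $A$ to $B$, and swapping a matched pair whose strictly larger task is in $A$. These moves involve disjoint sets of tasks, each transfers an amount in $(0,g]$, and the amounts sum to at least $p(A)-p(B)\geq e$. If one amount is at least $e$, perform this move only. Otherwise, perform moves until their total reaches $e$. This total is less than $2e\leq g$.
\end{proof}

When a bundle contains a heavy task, we call the set of its non-light tasks an \emph{anchor} of the assignment, and we say that the bundle and its worker are \emph{anchored}. The other bundles and workers are \emph{free}.

\begin{lemma}\label{lem:anchors}
If some covering and some packing have the same anchors, then some assignment fits.
\end{lemma}

\begin{proof}
Suppose that no assignment fits. Then every covering has a load greater than $T$, and every packing has a load less than $t$. After renaming workers, the given covering and packing put each anchor on the same worker. From now on, we only consider assignments having exactly these anchors on these workers. Let $\Phi$ be the sum of $\mu(S)^2$ over the free bundles $S$. Choose $\boldx$ minimizing $\Phi$ among coverings, and $\boldy$ minimizing $\Phi$ among packings. Moving light tasks affects neither the anchors nor $\Phi$.

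\smallskip

{\em In $\boldx$, the values of $\mu$ on free bundles differ by at most one.} Suppose not. As long as an anchored worker has load greater than $T$, pass one of its light tasks to a free worker. Such a task exists because the anchors occur in a packing, and we keep a covering because $T-g\geq t$. When this stops, some free bundle $H$ has $p(H)>T\geq t+g$.

Let $A$ and $B$ be any free bundles with $\mu(A)\geq\mu(B)+2$, and let $\sigma\coloneqq p(A)+p(B)$. Replacing them by the sets $A'$ and $B'$ of Lemma~\ref{lem:split} decreases $\Phi$, so one of these sets, say $Q$, has $p(Q)<t$. As $p(A),p(B)\geq t$, this implies $|p(A')-p(B')|>|p(A)-p(B)|$, and hence $|p(A')-p(B')|\leq g$. Therefore
\[
2t\leq\sigma\leq2p(Q)+g<2t+g.
\]
It follows that $e\coloneqq t-p(Q)$ lies in $(0,g/2]$, that the other new bundle has load at least $t$, and that $H\notin\{A,B\}$.

The last conclusion holds for every such pair of bundles, so $\mu(H)$ is within one of the value of $\mu$ on every free bundle. Thus $\mu(A)=\mu(H)+1$ and $\mu(B)=\mu(H)-1$, which gives $\mu(Q)=\mu(H)$. By Lemma~\ref{lem:transfer}, we can transfer a load between $e$ and $g$ from $H$ to $Q$. The result is a covering with a smaller $\Phi$, a contradiction.

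\smallskip

{\em In $\boldy$, the values of $\mu$ on free bundles differ by at most one.} Suppose not. As long as an anchored worker has load less than $t$, it lacks a light task that it holds in $\boldx$, and we give it this task. We keep a packing because $t+g\leq T$, and the process stops because more and more tasks are placed as in $\boldx$. At the end, some free bundle $H$ has $p(H)<t\leq T-g$.

Take $A$, $B$, $\sigma$, $A'$, and $B'$ as before. Now one of the new sets, say $Q$, has $p(Q)>T$. As $p(A),p(B)\leq T$, we get again $|p(A')-p(B')|\leq g$, and therefore
\[
2T\geq\sigma\geq2p(Q)-g>2T-g.
\]
So $e\coloneqq p(Q)-T$ lies in $(0,g/2]$, the other new bundle has load at most $T$, and $H\notin\{A,B\}$. As above, $\mu(Q)=\mu(H)$. Transferring a load between $e$ and $g$ from $Q$ to $H$ gives a packing with a smaller $\Phi$, a contradiction.

\smallskip

{\em Moving $\boldy$ towards $\boldx$.} The free workers hold the same medium tasks overall in $\boldx$ and in $\boldy$. By the two previous steps, we can rename the free workers in $\boldy$ so that every worker has the same number of medium tasks in both assignments. Let $w$ be a worker whose bundles $X$ in $\boldx$ and $Y$ in $\boldy$ satisfy $p(Y)<t\leq p(X)$.

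If $X\setminus Y$ contains a light task, give it to $w$ in $\boldy$. Otherwise, $X\setminus Y$ is a non-empty set of medium tasks, so $w$ is free. The set $Y\setminus X$ has as many medium tasks as $X\setminus Y$, and a smaller total size. There are thus medium tasks $u\in X\setminus Y$ and $v\in Y\setminus X$ with $p_u>p_v$. Neither belongs to an anchor, and we swap them in $\boldy$.

In both cases, the load of $w$ increases by at most $g$, no other load increases, and the values of $\mu$ are unchanged. We still have a packing, so the operation can be repeated indefinitely. This is impossible, since it increases the number of tasks placed as in $\boldx$.
\end{proof}

Only the case $\eta=0$ of the next lemma is needed for Theorem~\ref{thm:link}. The general case is used in Section~\ref{sec:gap}.

\begin{lemma}\label{lem:heavy}
Let $\eta\geq0$, and assume that $t\leq3g$ and $3g+4\eta\leq T\leq4g$. Suppose that
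\begin{itemize}
\item there is a covering,
\item there is an assignment $\boldy$ with $\lmax(\boldy)\leq3g+\eta$ in which every anchor is a single task,
\item no task has its size in the open interval $(t-\eta,t)$.
\end{itemize}
Then some assignment fits.
\end{lemma}

\begin{proof}
Let $k$ be the number of heavy tasks. Call a medium task \emph{long} if its size exceeds $g+\eta$, and \emph{short} otherwise. The assignment $\boldy$ has $m-k$ free bundles. They contain all the medium tasks, and each contains at most two long ones. Hence there are at most $2(m-k)$ long tasks, and $k<m$ if there is a medium task.

\smallskip

{\em A covering whose anchors have size at most $T$.} Choose a covering with as many anchors as possible and, subject to this, with the smallest total size of anchors. Suppose that an anchor $A$ has $p(A)>T$. No single task is larger than $T$, so $|A|\geq2$. Let $c$ be a smallest task of $A$, and note that $A\setminus\{c\}$ contains a heavy task. If $c$ is medium, there are at least $m-k\geq1$ free workers. If $c$ is heavy, there are at least $m-k+1\geq1$ of them.

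We are going to build a covering in which $c$ has moved to a free worker, and is replaced in $A$ by nothing or by a smaller medium task, the other anchors being untouched. This will contradict our choice: the number of anchors increases if $c$ is heavy, and their total size decreases, for the same number of anchors, if $c$ is medium.

If $p(A\setminus\{c\})\geq t$, we simply give $c$ to a free worker. Otherwise, since $t\leq3g$, the set $A\setminus\{c\}$ is a single heavy task $h$ with $p_h<t$. Then $p_h\leq t-\eta$, so $p_c>T-t+\eta\geq g+\eta$, and $c$ is long or heavy. In the first case, at least $m-k$ free workers hold at most $2(m-k)-1$ long tasks. In the second case, at least $m-k+1$ free workers hold at most $2(m-k)$ long tasks. Either way, some free bundle $B$ has at most one long task.

If $B$ contains a short task $c'$, swap $c$ and $c'$. We keep a covering, since $p_{c'}<p_c$ and $p_h+p_{c'}>3g\geq t$. If not, $B$ has at most one medium task, which is smaller than $h$. So $h$ and the light tasks of $B$ have total size at least $p(B)\geq t$. Form a bundle by adding these light tasks to $h$, one at a time, until the load reaches $t$. This load is less than $t+g\leq T<p(A)$. Give all the other tasks of the two workers to the worker of $B$, whose load thereby increases. We have again a covering of the required form.

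\smallskip

{\em A packing with the same anchors.} Since $T\leq4g$, each anchor of our covering is either a single heavy task, or a pair $\{h,c\}$ with $h$ heavy and $c$ medium. For each such pair, modify $\boldy$ by exchanging $c$ with the set of all light tasks in the bundle of $h$. This bundle becomes $\{h,c\}$, of load at most $T$. The exchanged light tasks have total size at most $3g+\eta-p_h<g+\eta$, so the free bundle that contained $c$ gains at most $\eta$. A bundle of $\boldy$ has at most three medium tasks, because $3g+\eta\leq4g$. The free bundles thus end with loads at most $3g+4\eta\leq T$. We have obtained a packing with the same anchors as the covering, and Lemma~\ref{lem:anchors} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
A covering and a packing exist since $t\leq L^-$ and $T\geq L^+$. If $T-t\geq p_{\max}/2$, take $g\coloneqq p_{\max}/2$. There are no heavy tasks, hence no anchors, and Lemma~\ref{lem:anchors} applies.

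If $T-t\geq L^+/3$, take $g\coloneqq L^+/3$. We have $t\leq3g$, and we may decrease $T$ to $\max(3g,t+g)\leq4g$. In an assignment with maximal load $3g$, a heavy task shares its bundle with light tasks only. Lemma~\ref{lem:heavy} applies with $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Necessity was shown in Section~\ref{subsec:tradeoff}. Set $\lambda\coloneqq\frac{3m-4}{3m-3}$, $t\coloneqq\beta L^-$, and $T\coloneqq\alpha L^+$, and suppose that $\alpha\geq\frac13+\lambda\beta$. Then
\[
T-t\geq\tfrac13L^+-\beta(L^--\lambda L^+).
\]
If $L^-\leq\lambda L^+$, we conclude with Theorem~\ref{thm:link}. Otherwise, since $\beta\leq m-1$,
\[
T-t\geq\tfrac13L^+-(m-1)(L^--\lambda L^+)=(m-1)(L^+-L^-).
\]
Take an assignment attaining $L^-$ and one attaining $L^+$. If neither had all its loads in $[t,T]$, we would have $T+(m-1)L^-<p(U)<t+(m-1)L^+$, contrary to the last inequality.
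\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

The instances of Section~\ref{subsec:gap} contain a task just below every level $t$ between $\frac23L^+$ and $L^-$, which is what the last hypothesis of Lemma~\ref{lem:heavy} rules out. We show that, at a scale much finer than $m^{-1/2}$ and when $L^-$ is close to $L^+$, some level can be cleared of such tasks. We do this by \emph{gluing}, that is, by replacing a set of tasks by one task of the same total size. A first lemma bounds the effect of gluing pairs on the minimal load.

\begin{lemma}\label{lem:remove}
Suppose that $U$ can be split into $m$ bundles of load at least $\tau$. Let $H$ and $C$ be disjoint sets of $k<m$ tasks each, such that no task of $C$ is larger than a task of $H$. Assume that the sizes are at most $a$ in $H$ and at most $b$ in $C$, and let $\theta\in(0,1]$ satisfy $\theta b\leq\tau-a$. Then $U\setminus(H\cup C)$ can be split into $m-k$ bundles of load at least $\theta\tau$.
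\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. Suppose first that a bundle contains a task of $H$ and a second task of $H\cup C$. If it has no task of $C$, swap this second task with a task of $C$; no other bundle gets lighter. The bundle now has a task of $H$ and a task of $C$. Delete these two tasks, add the rest of the bundle to another one, and apply induction with $m-1$ and $k-1$.

Otherwise, the tasks of $H$ lie in $k$ distinct bundles, none of which meets $C$. Removing $H$ from these bundles leaves $k$ sets, each of total size at least $\tau-a\geq\theta b$. Substitute these sets for the $k$ tasks of $C$. Each of the other $m-k$ bundles keeps at least a fraction $\theta$ of its load.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $\eps\coloneqq1/(1000\sqrt m)$. If $L^+=1$ and $L^-\geq1-\eps$, then $\Delta\leq\frac13-\eps$.
\end{lemma}

\begin{proof}
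Set $g\coloneqq\frac13-\eps$ and $\eta\coloneqq3\eps$, so that $3g+\eta=1<4g$. Light, medium, and heavy refer to this $g$. Fix an assignment $\boldy$ with $\lmax(\boldy)=1$.

\smallskip

{\em Choice of the level $t$.} Let $N\coloneqq\lfloor1/(60\eps)\rfloor\geq1/(100\eps)$. Consider the $N$ disjoint intervals $\big(\frac34+(j-1)\eta,\frac34+j\eta\big)$ for $1\leq j\leq N$. They are contained in $(\frac34,\frac45)$, so each bundle of $\boldy$ has at most one task whose size lies in their union. Hence fewer than $N/2$ intervals contain the sizes of more than $2m/N$ tasks.

Since $p(U)\geq m(1-\eps)$, at most $10m\eps$ bundles of $\boldy$ have load less than $0.9$, and $10m\eps=10^{-5}/\eps\leq N/2$. So at most $N/2$ intervals contain the size of a task from such a bundle. We can thus choose one of the intervals, written $(t-\eta,t)$, such that the set $H_1$ of tasks with size in it satisfies $|H_1|\leq2m/N\leq200m\eps$, and such that every task of $H_1$ lies in a bundle of $\boldy$ of load at least $0.9$. Set $T\coloneqq t+g$. As $\frac34<t\leq\frac45$ and $\eps\leq0.001$, we have $t\leq3g$ and $3g+4\eta=1+9\eps\leq T\leq4g$.

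\smallskip

{\em Gluing.} For $h\in H_1$, the other tasks in the bundle of $h$ in $\boldy$ have total size at least $0.1\geq\eta$. If one of them has size at least $\eta$, call it the partner of $h$. Otherwise, glue some of them into a task of size in $[\eta,2\eta)$, and call this task the partner of $h$. The tasks glued so far have total size at most $2\eta|H_1|\leq1200m\eps^2=0.0012$. The resulting instance therefore has an assignment with all loads at least $1-\eps-0.0012\geq0.997$. Let $C_1$ be the set of partners. Their sizes are at most $1-(t-\eta)\leq1.003-t$.

Since $4g>1$, an anchor of $\boldy$ that is not a single task consists of one heavy task and one medium task. Let $H_2$ and $C_2$ be the sets of heavy and of medium tasks in these two-task anchors. The sizes are at most $1-g\leq0.668$ in $H_2$, and at most $1-2g\leq0.336$ in $C_2$. The tasks of $H_1$ and $H_2$ lie in $|H_1|+|H_2|$ distinct bundles of $\boldy$.

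Now glue each task of $H_1$ to its partner, and glue each two-task anchor of $\boldy$. This creates $|H_1|+|H_2|$ tasks, each larger than $t$. In the final instance, no size lies in $(t-\eta,t)$. Moreover, $\boldy$ is still an assignment, with the same loads, and each of its anchors is a single task.

\smallskip

{\em The final instance has a covering.} Give each of the $|H_1|+|H_2|$ new tasks its own worker. If no worker is left, we are done. Otherwise, consider the instance before the last round of gluing, and apply Lemma~\ref{lem:remove} to $H_1$ and $C_1$ with
\[
\tau=0.997,\qquad a=t,\qquad b=1.003-t,\qquad\theta=0.97.
\]
The condition $\theta b\leq\tau-a$ is equivalent to $t\leq0.803$, so it holds. We get $m-|H_1|$ bundles of load at least $0.96$. Apply the lemma to these bundles, and to $H_2$ and $C_2$, with
\[
\tau=0.96,\qquad a=0.668,\qquad b=0.336,\qquad\theta=0.85.
\]
Here $\theta b=0.2856\leq0.292=\tau-a$. The tasks outside $H_1\cup C_1\cup H_2\cup C_2$ are now split into $m-|H_1|-|H_2|$ bundles of load at least $0.816>t$. This completes the covering.

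\smallskip

By Lemma~\ref{lem:heavy}, the final instance has an assignment with all loads in $[t,t+g]$. Undoing the gluing does not change the loads, so $\Delta\leq g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The instances were given in Section~\ref{subsec:gap}. For the general bounds, scale the sizes so that $L^+=1$, and let $\eps$ be as in Lemma~\ref{lem:rate}. Let $\boldx$ be gap-optimal. We have to show that $\lmax(\boldx)\leq\frac43-\eps$ and $\lmin(\boldx)\geq\frac23(1+\eps)L^-$. We use
\[
\lmax(\boldx)=\lmin(\boldx)+\Delta\leq L^-+\Delta\qquad\text{and}\qquad\lmin(\boldx)=\lmax(\boldx)-\Delta\geq1-\Delta.
\]
If $L^-\geq1-\eps$, then $\Delta\leq\frac13-\eps$ by Lemma~\ref{lem:rate}, and both bounds follow from $L^-\leq1$. Suppose that $L^-<1-\eps$. By~\eqref{eq:Delta}, either $\Delta=1-L^-$, and then $\boldx$ attains both $L^+$ and $L^-$, or $\Delta\leq\frac13$. In the latter case, $\lmax(\boldx)\leq\frac43-\eps$ and $\lmin(\boldx)\geq\frac23\geq\frac23(1+\eps)L^-$.
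\end{proof}

\section{Concluding remarks}\label{sec:concl}

\subsection{Non-identical workers}
The examples of Section~\ref{sec:ex} belong to the general integer model of~\cite{DM}, but our positive results are proved for identical workers only. The bound $4/3$ already fails for two workers with different speeds. Take speeds $K\geq3$ and $1$, and two tasks of sizes $K$ and $2$, a load being the total size divided by the speed. The only gap-optimal assignment has loads $1$ and $2$, whereas giving both tasks to the fast worker yields a maximal load of $1+2/K$.

\subsection{Additive loss}
By~\eqref{eq:Delta}, a gap-optimal $\boldx$ satisfies
\[
\big(\lmax(\boldx)-L^+\big)+\big(L^--\lmin(\boldx)\big)\leq p_{\max}/2.
\]
In the instances of Section~\ref{subsec:gap}, the left-hand side is $q-3$, while $p_{\max}\leq3q-1$. The best constant in this inequality thus lies between $1/3$ and $1/2$. We do not know its value.

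\subsection{The second-order term}
We have not tried to optimize the constants $1000$ and $1500$ in Theorem~\ref{thm:gap}. Is there a constant $c$ such that the worst-case ratio of gap-optimal assignments for the maximal load is $\frac43-(c+o(1))m^{-1/2}$? If so, is it reached by the instances of Lemma~\ref{lem:stairs}?

\end{document}
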